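# Continuous Carathéodory Atlases: Exact Scenario Budgets for Contextual Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned scenario models map a context to a few weighted scenarios, whose number is fixed before training. We determine exactly how many are needed when the model consists of $B$ continuous charts. For strictly convex programs with $d$ decision variables and an $m$-dimensional context, $d+\lfloor m/B\rfloor$ scenarios suffice to make regret arbitrarily small at every context, and no smaller number suffices in general. No differentiability, affine-gradient model, or bound on the uncertainty dimension is required. With $n$ additional binary variables, the exact threshold is $2^n(d+1)-1+\lfloor m/B\rfloor$. When the context affects only the distribution and $d\ge3$, the one-chart threshold for convex programs is $d+\min\{m,d-1\}$, so $2d-1$ scenarios serve contexts of any dimension. We also find the sharp failure rate below the threshold and the budget that removes spurious valleys from model fitting. The proofs rest on a sharp continuous version of Carathéodory's theorem.

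## 1. Introduction

Many stochastic programs are solved repeatedly, each time under newly observed conditions. A grid operator, for example, commits capacity every day after seeing recent load and weather. Solution time grows with the number of scenarios, so it is attractive to learn a map from the context to a small scenario set that induces a good decision. The designer must first decide how many scenarios this map will output.

Existing answers depend on special structure. Homem-de-Mello et al. (2026) show that one scenario can recover an optimal decision in a class of linear programs with fixed recourse. You et al. (2026) propose KKT Atlas, which divides contexts into charts and gives each chart one more scenario than the dimension of a local gradient subspace. Their guarantee contains residual terms that measure departures from an affine-gradient model and an affine-softmax probability model. They leave open whether uncertainty can be compressed for nonsmooth losses, discrete decisions, and nonconvex programs.

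At a single context, Carathéodory's theorem bounds the number of scenarios. However, a learned model is continuous in the context, at least within each chart. Suppose that a northern storm is the relevant stress scenario in some contexts and a southern storm in others. If no scenario between the two is stressful, a continuous model must hold both at some context. With an $m$-dimensional context, $m+1$ such regimes can be forced to meet. We prove that these $m$ extra scenarios are the entire cost of continuity.

**Contributions.**

(i) *We determine the minimal scenario budget for every number of charts.* The threshold is $2^n(d+1)-1+\lfloor m/B\rfloor$ for mixed-binary convex programs, smooth or not. No bound in terms of the dimensions exists for nonconvex programs. This settles the representational side of the question of You et al. (2026).

(ii) *We show that $2d-1$ scenarios suffice when a convex loss does not depend on the context.* For $d\ge3$ this number is optimal. It also applies when the input to the generator is the distribution itself, so it is the exact budget for continuous scenario generation in ordinary stochastic programming.

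(iii) *We describe what happens on either side of the threshold.* Below it, each added scenario improves the achievable failure rate by one power of the model's Lipschitz constant. One scenario above it, every generator for a convex program can be deformed to near-optimality while improving at all contexts simultaneously, up to any prescribed tolerance.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 constructs continuous scenario models, Section 5 states the guarantees, and Section 6 concludes. All proofs are in the e-companion.

## 2. Related Literature

### 2.1. Contextual scenario generation

Qi et al. (2026) learn context-dependent probabilities on a fixed reference support. Islip et al. (2026) and Hornewall et al. (2025) train neural networks that output a prescribed number of scenarios. You et al. (2026) share scenarios within each chart. Their minimality result concerns matching projected conditional means with a fixed support. Our lower bounds concern regret and allow both scenarios and probabilities to vary.

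### 2.2. Scenario reduction

Rujeerapaiboon et al. (2022) establish limits for reducing one distribution in Wasserstein distance, and Bertsimas and Mundru (2023) use the optimization problem to guide the reduction. For strictly convex losses, Hanneke et al. (2025) show that $d+1$ weighted observations preserve the minimizer. These results treat each distribution separately and do not provide a continuous choice.

### 2.3. Carathéodory theorems with parameters

A point in the convex hull of a set in $\mathbb R^r$ is a combination of $r+1$ of its points, and of $r$ points if the set is compact and connected (Fenchel 1929). Gluing such representations over an $m$-dimensional parameter space by a partition of unity uses on the order of $rm$ points. For one parameter, Ghomi and Raffaelli (2024) choose $4r$ points continuously so that the target stays in the interior of their hull. We obtain the sharp count $r+m$ for representation to arbitrary accuracy. It parallels the Forster–Swan bound on the number of generators of a module (Swan 1967).

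Our proof extends the nearest-point argument of Bárány (1982), analyzes it through links as in Bestvina and Brady (1997), and adapts the sliding argument behind Fenchel's theorem. The closest topological result is due to Wdowinski (2025), who proves reconfiguration and homological connectedness versions of the colorful Carathéodory theorem. Lemma EC.1(ii) is a homotopical statement of that kind. We additionally need its relative form and one further degree of connectivity for movable points. Passing from connectivity to selections follows Michael (1956). Counting continuous branches by topological means follows Smale (1987).

## 3. Problem Setting and Preliminaries

We write $\Delta_K$ for the probability simplex in $\mathbb R^K$ and $\|\cdot\|$ for the Euclidean norm.

### 3.1. Contextual stochastic program

After observing $x\in\mathcal X$, the decision maker chooses $z\in\mathcal Z$ and incurs the loss $\ell(z,\xi;x)$, where $\xi\in\Xi$ has distribution $P_x$. Set $R(z;P,x):=\mathbb E_P[\ell(z,\xi;x)]$.

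**Assumption 1 (Problem class).**

(i) $\mathcal X$ is a compact metric space of covering dimension at most $m$. The set $\Xi$ is a nonempty compact convex subset of a Euclidean space. The map $x\mapsto P_x$ is weakly continuous.

(ii) $\mathcal Z=\{(v,y):v\in\{0,1\}^n,\ y\in\mathcal Z_v\}$ is nonempty, each $\mathcal Z_v\subset\mathbb R^d$ is compact and convex, and $n+d\ge1$.

(iii) $\ell$ is jointly continuous and is strictly convex in $y$.

Every compact subset of $\mathbb R^m$ has covering dimension at most $m$. The distributions may have finite support. A merely convex loss satisfies (iii) after adding $\eta\|y\|^2$, which changes the regret of any decision by $O(\eta)$. Thus our sufficiency results cover convex losses solved with a small quadratic regularizer.

A *scenario model* is a point $e=(\xi_1,\dots,\xi_K,p)$ of the convex set $E_K:=\Xi^K\times\Delta_K$. Let $P_e$ put probability $p_k$ on $\xi_k$, and define

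$$
\operatorname{Reg}(e;x):=\max_{z\in\arg\min R(\cdot;P_e,x)}R(z;P_x,x)-\min_{z\in\mathcal Z}R(z;P_x,x).
$$

**Definition 1 (Universal budget).** A *generator* is a continuous map $\mathcal X\to E_K$. A *$(B,K)$-atlas* consists of $B$ generators and an arbitrary rule assigning one of them to each context. The pair $(B,K)$ is *universal* for a class of problems if, for every problem in the class and every $\varepsilon>0$, some $(B,K)$-atlas has regret below $\varepsilon$ at every context.

A neural scenario generator has $B=1$. A KKT Atlas is an atlas whose generators have constant scenarios and affine-softmax probabilities.

### 3.2. Scenario gradients and optimality

Put

$$
r:=2^n(d+1)-1,
$$

so that $r=d$ when there are no binary variables. For a vector-valued function $g$ of $\xi$, write $\bar g(e):=\sum_kp_kg(\xi_k)$, and similarly $\bar g(x,e)$ when $g$ also depends on $x$.

**Lemma 1 (Moment reduction).** *Under Assumption 1, for every $\varepsilon>0$ there are $\delta>0$ and a continuous $g:\mathcal X\times\Xi\to\mathbb R^r$ such that $\mathbb E_{P_x}[g(x,\xi)]=0$ and*

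$$
\|\bar g(x,e)\|<\delta\quad\Longrightarrow\quad\operatorname{Reg}(e;x)<\varepsilon .
$$

*If $n=0$, the premise also implies that the minimizers under $P_e$ and $P_x$ are within distance $\varepsilon$.*

*Proof.* See Section EC.2. ∎

## 4. Construction of Continuous Scenario Models

### 4.1. Connectivity of accurate models

A space is *$k$-connected* if every continuous map into it from a sphere $S^j$, $-1\le j\le k$, extends over the ball. The case $j=-1$ means that the space is nonempty. In the next two theorems, $r\ge1$ is any integer.

**Theorem 1 (Connectivity).** *Let $g:\Xi\to\mathbb R^r$ be continuous, let $K\ge r$, and suppose $\operatorname{dist}(0,\operatorname{conv}g(\Xi))<\delta$. Then*

$$
F:=\{e\in E_K:\|\bar g(e)\|<\delta\}
$$

*is $(K-r-1)$-connected.*

*Proof.* See Sections EC.3 and EC.4. ∎

With $r$ scenarios an accurate model exists. With $r+1$, any two accurate models are joined by a path of accurate models. Each further scenario fills the holes of one more dimension.

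### 4.2. Context charts

**Theorem 2 (Continuous Carathéodory theorem).** *Let $X$ be a compact metric space of covering dimension at most $m$. Let $g:X\times\Xi\to\mathbb R^r$ be continuous, with $0\in\operatorname{conv}g(x,\Xi)$ for all $x$. Fix $\delta>0$ and $K\ge r+\lfloor m/B\rfloor$.*

*(i) There are continuous maps $e_1,\dots,e_B:X\to E_K$ with $\min_b\|\bar g(x,e_b(x))\|<\delta$ for all $x$.*

*(ii) Suppose $B=1$, and let $e^0:X\to E_K$ be continuous with $\bar g(x,e^0(x))=0$ on a closed set $X_0$. Then $e_1$ can be chosen arbitrarily close to $e^0$, uniformly on $X_0$.*

*Proof.* See Section EC.5. ∎

### 4.3. Explicit probabilities on a reference support

Theorem 2 gives no modulus of continuity. For regular problems, one more active scenario permits an explicit construction with zero regret.

Let $n=0$ and $\mathcal X\subseteq[0,1]^m$. Suppose $\ell$ is differentiable in $z$ and every $P_x$ is supported on $\{\xi^1,\dots,\xi^N\}$. With $z^\star(x)$ the optimal decision, set

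$$
g_i(x):=\nabla_z\ell(z^\star(x),\xi^i;x)-\nabla_zR(z^\star(x);P_x,x).
$$

Draw $c_1,\dots,c_N$ once, independently and uniformly from $[0,1]$. For $\mu\in(0,1]$, define

$$
p(x):=\arg\min\Big\{c^\top p+\frac\mu2\|p\|^2:\ p\in\Delta_N,\ \sum_ip_ig_i(x)=0\Big\}.\tag{1}
$$

**Proposition 1 (Exact sparse probabilities).** *Suppose that $\|g_i\|\le1$, that each $g_i$ is $L$-Lipschitz with $L\ge1$, and that $\operatorname{conv}\{g_i(x)\}_i$ always contains the ball of radius $\gamma>0$ about the origin. Put $D:=d+m+1$ and $M:=9LD/\gamma^2$.*

*(i) The probabilities $p(x)$ induce exactly $z^\star(x)$, and $\|p(x)-p(x')\|^2\le4L\|x-x'\|/(\gamma\mu)$.*

*(ii) With probability at least $1-(M/\mu)^D(3N\mu)^{K+1}$, the vector $p(x)$ has at most $K$ positive entries for all $x$ simultaneously.*

*Proof.* See Section EC.6. ∎

Small $\mu$ gives $K=D$. The inverse-polynomial choice $\mu=1/(18MN^2)$ gives $K=2D-1$ with probability at least $1-2^{-D}$. The solution of Eq. (1) has the sparsemax form of Martins and Astudillo (2016). Because it uses $z^\star(x)$, it supplies training targets rather than a deployment rule.

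## 5. Theoretical Guarantees

### 5.1. Minimal scenario budgets

**Theorem 3 (Sufficiency and minimality).** *The pair $(B,K)$ is universal for the problems satisfying Assumption 1 if and only if*

$$
K\ \ge\ 2^n(d+1)-1+\Big\lfloor\frac mB\Big\rfloor .\tag{2}
$$

*Necessity holds already for losses that are quadratic in $y$, with $\Xi=[0,1]$ and $\mathcal X$ a simplex.*

*Proof.* See Section EC.7. ∎

The threshold depends on neither the accuracy nor the dimension of $\xi$. The condition in Lemma 1 survives small uniform perturbations, so any architecture that uniformly approximates continuous maps into $E_K$ attains it.

For convex programs, a budget of $d+1$ scenarios is universal exactly when $B>m/2$. With fewer charts, residual terms such as those in You et al. (2026, Theorem 2) cannot be removed in general, even if scenarios move with the context.

Nonconvex programs admit no bound in terms of the dimensions. Indeed, take the instance in Section EC.7 with $d=0$, place its $2^n$ decisions on a line, and interpolate the loss linearly. The resulting program has one variable and still needs $2^n-1$ scenarios.

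### 5.2. Losses that do not depend on the context

In the applications of You et al. (2026), the operational loss depends on the context only through the distribution of $\xi$. The cost of continuity then stops growing with $m$.

**Theorem 4 (Context-free losses).** *Consider the problems satisfying Assumption 1 with $n=0$ and $\ell$ independent of $x$, where $m=\infty$ is allowed. If $d\ge3$, then $(1,K)$ is universal if and only if*

$$
K\ \ge\ d+\min\{m,d-1\}.\tag{3}
$$

*For $d\le2$, Eq. (3) is necessary, and $K\ge d+\min\{m,d\}$ is sufficient.*

*Proof.* See Section EC.8. ∎

We may take $\mathcal X$ to be the space of all distributions on $\Xi$. For $d\ge3$ and every $\varepsilon>0$, one continuous map then replaces every distribution by $2d-1$ weighted scenarios, with regret below $\varepsilon$. A program with eight decision variables never needs more than 15.

### 5.3. Budgets below the threshold

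A generator with too few scenarios can confine its errors to a thin set of contexts, but only by varying rapidly. For $\mathcal X=[0,1]^m$, let $V_\varepsilon(L)$ be the infimum, over $L$-Lipschitz generators $e$, of the volume of $\{x:\operatorname{Reg}(e(x);x)\ge\varepsilon\}$.

**Theorem 5 (Failure rate).** *Suppose Assumption 1 holds and $r\le K<r+m$.*

*(i) For every problem and every $\varepsilon>0$, $V_\varepsilon(L)=O(L^{-(K-r+1)})$ as $L\to\infty$.*

*(ii) For some problem and some $\varepsilon,c>0$, $V_\varepsilon(L)\ge cL^{-(K-r+1)}$ for all $L\ge1$.*

*Proof.* See Section EC.9. ∎

### 5.4. Model fitting

A good generator may exist but be separated from the initialization by a barrier in the loss. Venturi et al. (2019) study such spurious valleys in neural networks. Call a continuous map $e:\mathcal X\times[0,1]\to E_K$ an *$\varepsilon$-descent path* if, for all $x$ and all $t\le t'$,

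$$
\operatorname{Reg}(e(x,t');x)\le\operatorname{Reg}(e(x,t);x)+\varepsilon,\qquad\operatorname{Reg}(e(x,1);x)<\varepsilon .
$$

**Theorem 6 (Absence of spurious valleys).** *Suppose Assumption 1 holds with $n=0$. If $K\ge d+m+1$, then for every $\varepsilon>0$ an $\varepsilon$-descent path starts at every generator. For $K=d+m$, this fails for some problem.*

*Proof.* See Section EC.10. ∎

The paths lie in the space of all generators. The theorem does not assert that gradient descent on a fixed network follows one.

## 6. Conclusion

In the worst case, a continuous scenario model for a convex program needs one scenario per decision variable and one per context dimension. Charts divide the second cost, and binary variables make the first exponential. If the context affects only the distribution and $d\ge3$, the total is capped at $2d-1$.

These results concern what a model can represent, and structured problems may need fewer scenarios. We have not determined the sample size needed to learn a generator at the minimal budget. Theorem 4 also leaves a gap of one scenario when $d\le2$ and $m\ge d$.

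# E-Companion: Proofs and Auxiliary Results

## EC.1. Topological facts

Every space, including the empty one, is $(-2)$-connected. A pair $(Y,Y')$ is $k$-connected if every map $(D^j,S^{j-1})\to(Y,Y')$ with $0\le j\le k$ is homotopic, relative to $S^{j-1}$, to a map into $Y'$. We identify a finite poset with its order complex, whose simplices are the chains.

We use the following standard facts. See Björner (1995) and Hatcher (2002) for F1–F4.

- **F1.** The join of an $a$-connected and a $b$-connected complex is $(a+b+2)$-connected. A join with a contractible factor is contractible.
- **F2.** If $\psi$ is an order-preserving self-map of a finite poset and $\psi(\sigma)\le\sigma$ for all $\sigma$, then the poset is homotopy equivalent to the image of $\psi$.
- **F3.** Attaching a cone over a $(k-1)$-connected subcomplex of $Y'$ gives a $k$-connected pair $(Y,Y')$.
- **F4.** In a $(k-1)$-connected space with $k\ge2$, reduced homology vanishes below degree $k$, and $\pi_k\to H_k$ is an isomorphism. The singular homology of any space can be computed from simplices contained in members of a family whose interiors cover the space.
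- **F5** (Ostrand 1965). A compact metric space of dimension at most $m$ is covered by $m+1$ finite families, each consisting of pairwise disjoint closed sets of arbitrarily small diameter.
- **F6** (Knaster et al. 1929, open form). If open sets $V_j\subseteq\{x:x_j>0\}$, $j=0,\dots,k$, cover $\Delta_{k+1}$, then they have a common point.

## EC.2. Proof of Lemma 1

*Step 1. Smooth the loss.* For $\lambda\in(0,1]$, each $v$ with $\mathcal Z_v\ne\emptyset$, and $y\in\mathbb R^d$, define

$$
f_v(y,\xi;x):=\min_{y'\in\mathcal Z_v}\Big\{\ell((v,y'),\xi;x)+\frac{\|y-y'\|^2}{2\lambda}\Big\}+\frac\lambda2\|y\|^2 .\tag{EC.1}
$$

This is a Moreau envelope plus a quadratic. It is $\lambda$-strongly convex in $y$. Its gradient is jointly continuous and is $\Lambda$-Lipschitz in $y$, where $\Lambda:=\lambda+1/\lambda$.

Let $u_v(P,x)$ minimize $\mathbb E_Pf_v$ over $\mathbb R^d$, and let $y_v(P,x)$ minimize $R((v,\cdot);P,x)$ over $\mathcal Z_v$. We claim that, as $\lambda\to0$, the two minimizers and the two optimal values differ by $o(1)$, uniformly in $(P,x)$.

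Write $u=u_v(P,x)$, and let $\bar u$ be its projection onto $\mathcal Z_v$. Evaluating at $y_v$ gives $\mathbb E_Pf_v(u)\le R((v,y_v);P,x)+O(\lambda)$. Since $\ell$ is bounded, $\|u-\bar u\|=O(\sqrt\lambda)$. Comparison with $y'=\bar u$ then shows that the inner minimizer in Eq. (EC.1) at $y=u$ is within $O(\sqrt\lambda)$ of $\bar u$, for every $\xi$. Uniform continuity of $\ell$ yields

$$
R((v,\bar u);P,x)-o(1)\le\mathbb E_Pf_v(u)\le R((v,y_v);P,x)+O(\lambda).
$$

This proves the claim for the values. The pairs $(P,x)$ form a compact space. Along any convergent sequence of pairs with $\lambda\to0$, both $\bar u$ and $y_v$ converge to the unique minimizer of the limiting problem. This proves the claim for the minimizers.

*Step 2. Define the moments.* Fix a feasible $v_0$, and write $u_v(x):=u_v(P_x,x)$, which is continuous in $x$. Set

$$
\tilde f_v(x,\xi):=f_v(u_v(x),\xi;x)-\mathbb E_{P_x}f_v(u_v(x),\cdot\,;x).
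$$

Let $g$ list the vectors $\nabla_yf_v(u_v(x),\xi;x)$ for all feasible $v$ and the numbers $\tilde f_v-\tilde f_{v_0}$ for all feasible $v\ne v_0$. There are at most $r$ coordinates, which we pad with zeros. Each has mean zero under $P_x$.

Suppose $\|\bar g(x,e)\|<\delta$. Strong convexity gives $\|u_v(P_e,x)-u_v(x)\|\le\delta/\lambda$ and

$$
\Big|\min\mathbb E_{P_e}f_v-\min\mathbb E_{P_x}f_v-\mathbb E_{P_e}\tilde f_{v_0}\Big|\le\delta+\frac{\delta^2}{2\lambda}.
$$

Choose $\lambda$ small and then $\delta$ small. By Step 1, for each $v$ the original minimizers under $P_e$ and $P_x$ are arbitrarily close. So are the optimal values, up to a constant independent of $v$. Thus any $v$ chosen under $P_e$ is nearly optimal under $P_x$, and the accompanying $y$ is close to $y_v(P_x,x)$. Uniform continuity of $\ell$ completes the proof. ∎

## EC.3. Finite scenario libraries

Let $A$ be a nonempty finite set and $g:A\to\mathbb R^r$. An *assignment* is a nonempty set $\sigma\subseteq\{1,\dots,K\}\times A$ containing at most one pair $(k,a)$ for each slot $k$. The assignments are the faces of the join $J$ of $K$ copies of $A$. By F1, $J$ is $(K-2)$-connected. Put

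$$
C(\sigma):=\operatorname{conv}\{g(a):(k,a)\in\sigma\},\quad
\varrho(\sigma):=\operatorname{dist}(0,C(\sigma)),\quad
\varrho_*(g):=\operatorname{dist}(0,\operatorname{conv}g(A)).
$$

Let $\mathcal N(g,\delta)$ be the poset of assignments with $\varrho(\sigma)<\delta$, realized in the barycentric subdivision of $J$. Then

$$
\max_a\|g(a)-g'(a)\|\le\theta\quad\Longrightarrow\quad\mathcal N(g,\delta)\subseteq\mathcal N(g',\delta+\theta).\tag{EC.2}
$$

**Lemma EC.1.** *Let $r\ge0$, $K\ge\max\{r,1\}$, and $\varrho_*(g)<\delta\le\delta'\le\infty$.*

*(i) The pair $(\mathcal N(g,\delta'),\mathcal N(g,\delta))$ is $(K-r-1)$-connected.*

*(ii) $\mathcal N(g,\delta)$ is $(K-r-2)$-connected.*

*(iii) If $\varrho_*(g)>0$, then $\mathcal N(g,\delta)$ is $(K-r-1)$-connected.*

*Proof. Part (i).* Add the assignments with $\delta\le\varrho(\sigma)<\delta'$ one at a time, in increasing lexicographic order of $(\varrho(\sigma),|\sigma|)$. Adding $\sigma$ attaches a cone over the join $\mathcal L*\mathcal U$, where $\mathcal L$ and $\mathcal U$ are the posets of its subsets and supersets already present. By F3, it suffices to show that this join is $(K-r-2)$-connected.

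Let $y\ne0$ be the point of $C(\sigma)$ nearest the origin, and set

$$
A^-:=\{a:\langle g(a),y\rangle<\|y\|^2\}.
$$

This set is nonempty because $\varrho_*(g)<\|y\|$, and $\sigma$ uses none of its elements. A proper superset $\tau$ of $\sigma$ is present exactly when $\varrho(\tau)<\|y\|$. By the optimality condition for the nearest point, this happens exactly when $\tau$ uses an element of $A^-$.

Delete from $\tau\setminus\sigma$ all pairs $(k,a)$ with $a\notin A^-$. By F2, $\mathcal U$ is homotopy equivalent to the join of $K-|\sigma|$ copies of $A^-$. It is therefore $(K-|\sigma|-2)$-connected.

A proper subset $\tau$ of $\sigma$ is present exactly when $\varrho(\tau)=\|y\|$, that is, when $y\in C(\tau)$. Let $\Pi$ be the polytope of probability vectors $w$ on $\sigma$ with $\sum w_{k,a}g(a)=y$. Map $\tau$ to the union of the supports of all $w\in\Pi$ supported in $\tau$. By F2, $\mathcal L$ is homotopy equivalent to the poset of nonempty faces of $\Pi$ whose support is not all of $\sigma$.

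If no point of $\Pi$ has full support, this poset has the maximum element $\Pi$. It is then contractible, and so is the join.

Otherwise it is the poset of proper nonempty faces of $\Pi$, a sphere of dimension $\dim\Pi-1$. In this case every $g(a)$ used by $\sigma$ lies in the hyperplane $\langle\cdot,y\rangle=\|y\|^2$. Hence

$$
\dim\Pi\ge(|\sigma|-1)-(r-1)=|\sigma|-r .
$$

By F1, the connectivity of the join is at least $(\dim\Pi-2)+(K-|\sigma|-2)+2\ge K-r-2$.

*Part (ii).* Apply (i) with $\delta'=\infty$ and use the homotopy exact sequence of the pair, noting that $J$ is $(K-2)$-connected.

*Part (iii).* Let $y\ne0$ be the point of $\operatorname{conv}g(A)$ nearest the origin, and let $A':=\{a:\langle g(a)-y,y\rangle=0\}$. For $\delta$ slightly above $\varrho_*(g)$, the poset $\mathcal N(g,\delta)$ consists of the $\sigma$ with $y\in C(\sigma)$.

Any convex representation of $y$ uses only $A'$. By F2, deleting the pairs with $a\notin A'$ gives a homotopy equivalence with $\mathcal N(g|_{A'}-y,\delta'')$ for small $\delta''>0$. The map $g|_{A'}-y$ takes values in $y^\perp\cong\mathbb R^{r-1}$ and has the origin in its convex hull. By (ii), this complex is $(K-r-1)$-connected. Part (i) extends the conclusion to all larger $\delta$. ∎

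## EC.4. Proof of Theorem 1

Let $\phi=(\xi_1,\dots,\xi_K,p):S^j\to F$ be continuous, with $-1\le j\le K-r-1$. Choose $\delta_0<\delta$ and a finite set $A_0\subseteq\Xi$ such that $\|\bar g(\phi)\|<\delta_0$ on $S^j$ and $\operatorname{dist}(0,\operatorname{conv}g(A_0))<\delta_0$. Put $\theta:=(\delta-\delta_0)/K$, and fix $o\in\Xi$.

*Step 1. Slide a library.* Let $A$ be the disjoint union of $A_0$ and $\{1,\dots,K\}$. For $s\in S^j$ and $t\in[0,2]$, give each $a\in A$ a position $\alpha_{s,t}(a)\in\Xi$ as follows.

- At $t=0$, each $a\in A_0$ is at itself, and label $k$ is at $\xi_k(s)$.
- During $[0,1]$, the labels $k$ move linearly to $o$ while $A_0$ stays fixed.
- During $[1,2]$, the elements of $A_0$ move linearly to $o$.

Set $g_{s,t}:=g\circ\alpha_{s,t}$. Then $\varrho_*(g_{s,t})<\delta_0$ for $t\le1$. For $t\ge1$, the map $g_{s,t}=g_t$ does not depend on $s$.

If $\varrho_*(g_t)$ is positive somewhere on $[1,2]$, continuity gives $T\in[1,2]$ with $\varrho_*(g_T)>0$ and $\varrho_*(g_t)<\delta_0$ on $[1,T]$. Otherwise take $T=2$, so that $g_T\equiv0$. In either case $\mathcal N(g_T,\delta)$ is $(K-r-1)$-connected: in the first by Lemma EC.1(iii), and in the second because it equals $J$.

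*Step 2. Carry the assignments along.* Triangulate $S^j$ and choose $0=t_0<\dots<t_I=T$ so that $g_{s,t}$ varies by at most $\theta$ on each prism $\tau\times[t_i,t_{i+1}]$. Let $g_{\tau,i}$ be its value at the barycenter of $\tau$ and time $t_i$. We construct a continuous $u:S^j\times[0,T]\to J$ such that, for every $l$-simplex $\tau$,

$$
\begin{aligned}
u(\tau\times\{t_i\})&\subseteq\mathcal N(g_{\tau,i},\,\delta_0+l\theta),\\
u(\tau\times[t_i,t_{i+1}])&\subseteq\mathcal N(g_{\tau,i+1},\,\delta_0+(l+1)\theta).
\end{aligned}
$$

At $t=0$, let $u$ be the barycenter of the assignment $\{(k,k):1\le k\le K\}$. This is admissible because $\|\bar g(\phi)\|<\delta_0$.

Proceed by induction on $i$ and then on $l$. By Eq. (EC.2), the $l$-disk

$$
(\tau\times\{t_i\})\cup(\partial\tau\times[t_i,t_{i+1}])
$$

is already mapped into $\mathcal N(g_{\tau,i+1},\delta_0+(l+1)\theta)$. Its boundary $\partial\tau\times\{t_{i+1}\}$ is mapped into $\mathcal N(g_{\tau,i+1},\delta_0+l\theta)$. Since $l\le K-r-1$, Lemma EC.1(i) deforms the disk into the smaller complex while fixing its boundary. This deformation fills the prism as required.

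Because $j+2\le K$, Eq. (EC.2) gives $u(s,t)\in\mathcal N(g_{s,t},\delta)$ everywhere. By Step 1, $u(\cdot,T)$ extends over a $(j+1)$-ball within $\mathcal N(g_T,\delta)$. Attach this ball at $t=T$, and use the positions of time $T$ on it. We obtain a ball $\Omega$ with boundary $S^j\times\{0\}$, continuous positions $\alpha_\omega$, and a continuous map $u$ with $u(\omega)\in\mathcal N(g\circ\alpha_\omega,\delta)$ for all $\omega\in\Omega$.

*Step 3. Choose probabilities and scenarios.* The support of $u(\omega)$ in $J$ is an assignment with $\varrho<\delta$. It therefore carries a probability vector $w$ with

$$
\Big\|\sum_{k,a}w_{k,a}\,g(\alpha_\omega(a))\Big\|<\delta .\tag{EC.3}
$$

At all nearby points, the same $w$ is supported within the support of $u$ and satisfies Eq. (EC.3). Both requirements are convex in $w$. A partition of unity thus gives a continuous $w(\omega)$ satisfying both. For $\eta>0$, define

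$$
p'_k:=\sum_aw_{k,a},\qquad\xi'_k:=o+\sum_a\min\{1,w_{k,a}/\eta\}\,(\alpha_\omega(a)-o).
$$

At most one term of each sum is nonzero, so this is a continuous map $\Omega\to E_K$. Only scenarios of probability below $\eta$ are displaced. Hence the vector in Eq. (EC.3) changes by at most $2K\eta\max\|g\|$. By compactness of $\Omega$, the map takes values in $F$ for small $\eta$.

On the boundary of $\Omega$, move the displaced scenarios back to $\xi_k(s)$, and then interpolate linearly from $p'$ to $p$. The first motion stays in $F$ by the same estimate, and the second by convexity of the norm. Thus $\phi$ is homotopic in $F$ to a map that extends over a ball, so $\phi$ also extends. ∎

## EC.5. Proof of Theorem 2

*Part (i).* Put $q:=\lfloor m/B\rfloor$ and $\theta:=\delta/(q+2)$. Take the $m+1$ families in F5. Enlarge their members to open sets that remain disjoint within each family. Choose the diameters so small that $g(x,\cdot)$ varies by at most $\theta$, uniformly in $\xi$, on each open set.

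Since $B(q+1)\ge m+1$, the families can be split into $B$ groups of at most $q+1$. Let $X_b$ be the union of the closed sets in group $b$. The corresponding open sets cover $X_b$, and their nerve $Y$ has dimension at most $q$. A partition of unity gives a map $\nu:X_b\to Y$.

For each simplex $\tau$ of $Y$, choose a point $x_\tau$ common to its sets, and put

$$
F_\tau:=\{e\in E_K:\|\bar g(x_\tau,e)\|<(\dim\tau+1)\theta\}.
$$

If $\tau'$ is a proper face of $\tau$, then $x_\tau$ and $x_{\tau'}$ lie in a common open set, so $F_{\tau'}\subseteq F_\tau$. Each $F_\tau$ is $(q-1)$-connected by Theorem 1. Induction over skeleta therefore gives a continuous $\Phi:Y\to E_K$ with $\Phi(\tau)\subseteq F_\tau$.

The map $e_b:=\Phi\circ\nu$ satisfies $\|\bar g(x,e_b(x))\|<(q+2)\theta=\delta$ on $X_b$. Extend it to $X$ by Tietze's theorem followed by projection onto $E_K$. The sets $X_b$ cover $X$, which proves (i).

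*Part (ii).* Choose $\theta'>0$, as small as desired, so that moving $e$ by at most $\theta'$ changes $\bar g$ by less than $\theta$. Take the cover so fine that $e^0$ varies by at most $\theta'$ on each set.

The simplices whose sets have a common point in $X_0$ form a subcomplex. On it, choose $x_\tau\in X_0$, and let $\Phi$ be affine with value $e^0(x_i)$ at vertex $i$. Then $\Phi(\tau)$ lies within $\theta'$ of $e^0(x)$ for every $x$ common to the sets of $\tau$. In particular, $\Phi(\tau)\subseteq F_\tau$. Extend $\Phi$ as before. The resulting map is within $\theta'$ of $e^0$ on $X_0$. ∎

## EC.6. Proof of Proposition 1

The constraint in Eq. (1) makes the weighted gradient at $z^\star(x)$ equal to the population gradient. Hence $z^\star(x)$ is optimal under $p(x)$, and it is unique by strict convexity.

The optimality conditions for Eq. (1) give multipliers $(\beta_0,\beta)\in\mathbb R\times\mathbb R^d$ such that

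$$
\mu p_i=\max\{\omega_i-c_i,0\},\qquad\omega_i:=\beta_0+\beta^\top g_i(x).
$$

Every $\omega_i$ is at most $2$, and $\omega_i\ge0$ when $p_i>0$. Thus $\beta_0=\sum_ip_i\omega_i\in[0,2]$ and $\gamma\|\beta\|\le\max_i\beta^\top g_i(x)\le2$.

*Part (i).* Use primes for the quantities at $x'$. The positive-part map is nondecreasing and 1-Lipschitz, so

$$
\mu\|p-p'\|^2\le\langle\omega-\omega',p-p'\rangle .
$$

The constraints give

$$
\langle\omega,p-p'\rangle=\beta^\top\sum_ip'_i\,(g_i(x')-g_i(x))\le2L\|x-x'\|/\gamma .
$$

The same bound holds for $\langle\omega',p'-p\rangle$. Adding the two proves the claim.

*Part (ii).* The triple $(x,\beta_0,\beta)$ lies in a fixed $D$-dimensional box with sides at most $4/\gamma$. Cover it by at most $(M/\mu)^D$ cubes of side $\mu\gamma/(2LD)$. Within a cube, and for $x\in\mathcal X$, each $\omega_i$ varies by at most $\mu$.

If $p_i>0$, then $c_i\in[\omega_i-\mu,\omega_i]$. So an index can be active in a given cube only if $c_i$ lies in a deterministic interval of length at most $3\mu$. The probability that $K+1$ indices do so is at most $(3N\mu)^{K+1}$. A union bound over the cubes completes the proof. ∎

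## EC.7. Proof of Theorem 3

Sufficiency follows from Lemma 1 and Theorem 2(i), because a zero mean implies $0\in\operatorname{conv}g(x,\Xi)$.

All our lower bounds use $\Xi=[0,1]$ and smooth functions $\chi_1,\dots,\chi_N:\Xi\to[0,1]$ with disjoint supports. Each equals one at a point $\xi^i$, and all vanish at a point $\xi^0$. For a scenario model $e$, put $q_i:=\sum_kp_k\chi_i(\xi_k)$. At most $K$ of these numbers are positive.

**Lemma EC.2.** *Let $\mathcal X=\Delta_{k+1}$, with coordinates $x_0,\dots,x_k$, and let $\rho\ge1$. Suppose that at every context one of $B$ generators satisfies*

$$
q_1,\dots,q_{\rho-1}>0\qquad\text{and}\qquad\sum_{j=0}^kx_jq_{\rho+j}>0 .
$$

*Then $K\ge\rho+\lfloor k/B\rfloor$.*

*Proof.* Let $V_j$ be the open set of contexts where some generator has $q_1,\dots,q_{\rho-1}>0$ and $x_jq_{\rho+j}>0$. By F6, the sets $V_j$ have a common point. At that point, one generator accounts for at least $\lceil(k+1)/B\rceil=\lfloor k/B\rfloor+1$ of the indices $j$. It also has $q_1,\dots,q_{\rho-1}>0$. ∎

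For necessity, take $\mathcal X=\Delta_{m+1}$, $N=r+m$, and $\gamma=1/(2N)$. Let $P_x$ be uniform on $\xi^1,\dots,\xi^N$.

Let every $\mathcal Z_v$ be a $d$-simplex. These simplices have $r+1$ vertices in total, which we index by $0,\dots,r$. Barycentric coordinates identify a decision with a probability vector $w$ supported on the vertices of one simplex. Define

$$
\ell:=\gamma w_0+\sum_{i=1}^{r-1}\chi_i(\xi)w_i+w_r\sum_{j=0}^mx_j\chi_{r+j}(\xi)+\frac\gamma4\|w\|^2 .
$$

The true risk is $\gamma(2-w_0)+\gamma\|w\|^2/4$, which equals $5\gamma/4$ at vertex $0$.

Under a scenario model, the coefficients of $w_1,\dots,w_r$ are $\hat c_i=q_i$ for $i<r$ and $\hat c_r=\sum_jx_jq_{r+j}$. If some $\hat c_i\le\gamma/4$, then vertex $i$ has model cost at most $\gamma/2$. Every model minimizer then has $w_0\le1/2$, and hence true risk at least $3\gamma/2$. Thus

$$
\min_{1\le i\le r}\hat c_i\le\gamma/4\quad\Longrightarrow\quad\operatorname{Reg}\ge\gamma/4 .\tag{EC.4}
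$$

An atlas with regret below $\gamma/4$ everywhere satisfies the hypothesis of Lemma EC.2 with $\rho=r$ and $k=m$. This gives Eq. (2). ∎

## EC.8. Proof of Theorem 4

### Necessity

Put $k:=\min\{m,d-1\}$, $N:=d+k$, and $\kappa:=1/(2d)$. Take $\mathcal X=\Delta_{k+1}$ and $\mathcal Z=[-3,3]^d$. Let $a_j(z):=z_j-1$ for $1\le j\le k$, and let $a_0:=1-\sum_{j\ge1}a_j$. Define

$$
\ell(z,\xi):=\frac12\|z\|^2-2N\sum_{i<d}\chi_i(\xi)z_i-\kappa z_d\sum_{j=0}^k\chi_{d+j}(\xi)a_j(z).
$$

The Hessian of the last term has norm at most $\kappa\sqrt d\le1/2$, so $\ell$ is strongly convex. Set

$$
z^\star(x):=\big(1+x_1,\dots,1+x_k,\,1,\dots,1,\,\kappa/(2N)\big).
$$

Let $P_x$ give mass $z_i^\star(x)/(2N)$ to $\xi^i$ for $i<d$, mass $1/(2N)$ to each $\xi^{d+j}$, and the remainder to $\xi^0$. Since $\sum_ja_j=1$, the regret of $z$ is $\frac12\|z-z^\star(x)\|^2$.

A model with sufficiently small regret has an interior minimizer $z$ close to $z^\star(x)$. Its first-order conditions are

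$$
z_i=2Nq_i+\kappa z_d\sum_jq_{d+j}\,\partial_ia_j\quad(i<d),\qquad z_d=\kappa\sum_jq_{d+j}\,a_j(z).
$$

In the first equation, $z_i>1/2$ and the last term is smaller than $1/2$ in absolute value. Hence $q_i>0$. Because $a_j(z^\star(x))=x_j$, the second equation gives

$$
\sum_jx_jq_{d+j}\ge z_d/\kappa-\max_j|a_j(z)-x_j|>0 .
$$

The required closeness is uniform in $x$. Lemma EC.2 yields $K\ge d+k$.

### Sufficiency

Theorem 3 shows that $d+m$ scenarios suffice. In the proof of Lemma 1, the smoothed loss $f$ is now independent of $x$, and $g(x,\xi)=\nabla f(u(x),\xi)$. Applying Theorem 2 on the compact set $u(\mathcal X)\subset\mathbb R^d$ shows that $2d$ scenarios suffice. It remains to treat $d\ge3$ and $K=2d-1$.

Let $\pi(e)$ be the minimizer of $\mathbb E_{P_e}f$. The map $\pi:E_K\to\mathbb R^d$ is continuous. By Carathéodory's theorem, its image $W$ contains $u(\mathcal X)$. Moreover,

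$$
\lambda\|z-\pi(e)\|\le\big\|\mathbb E_{P_e}\nabla f(z,\xi)\big\|\le\Lambda\|z-\pi(e)\|.\tag{EC.5}
$$

For each $h>0$, we construct a continuous $S:W\to E_K$ with $\|\pi(S(z))-z\|=O(h)$. For small $h$, the generator $S\circ u$ then has regret below $\varepsilon$, by Eq. (EC.5) and Lemma 1.

All implied constants depend only on $d$ and $\Lambda/\lambda$. Call a subset of $E_K$, or a singular chain in it, *near* $z$ if its image under $\pi$ is within $O(h)$ of $z$. We use the same word for grid cells of side $h$, and enlarge the implied constant only a bounded number of times. Theorem 1, applied to $\nabla f(z,\cdot)$, and Eq. (EC.5) give the following property.

> $(*)$ Every nonempty set near $z$ is contained in a $(d-2)$-connected set near $z$.

*Step 1. Define $S$ on the $(d-1)$-skeleton.* Take a cubical grid of side $h$, and let $Y$ be the union of the closed cubes meeting $W$. By $(*)$, we can define $S$ successively on the cells of $Y$ of dimensions $0,\dots,d-1$, with the image of each cell near that cell. For each positively oriented cube $Q\subseteq Y$, the map $S|_{\partial Q}$ gives a singular $(d-1)$-cycle $o_Q$ near $Q$. These cycles are the only obstruction to extending $S$. We cancel them using the contractibility of $E_K$.

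*Step 2. Show that the total obstruction is a boundary.* Let $\Gamma$ be the dual grid of $\mathbb R^d$, whose vertices are the cube centers $Q^*$. Form the tensor product of the cellular chain complex of $\Gamma$ and the singular chain complex of $E_K$, with integer coefficients. On terms whose first factor has degree $i$, its differential is $\partial=\partial'+(-1)^i\partial''$.

For $a\ge1$, let $\mathcal C_a$ be the subcomplex spanned by the products $\tau\otimes\sigma$ satisfying

$$
\|y-\pi(e)\|_\infty\le ah\qquad\text{for all }y\in\tau\text{ and all }e\text{ in the image of }\sigma .
$$

For fixed $\sigma$, the admissible cells $\tau$ form a box, which is empty or contractible. It is nonempty exactly when $\sigma$ lies in one of the sets $\{e:\|\pi(e)-Q^*\|_\infty\le ah\}$. The interiors of these sets cover $E_K$.

Filtering by the degree of $\sigma$ shows that augmentation of the first factor induces an isomorphism from the homology of $\mathcal C_a$ to the homology computed from these simplices. By F4 and convexity of $E_K$,

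$$
H_{d-1}(\mathcal C_a)\cong H_{d-1}(E_K)=0 .
$$

For some $a=O(1)$, the chain $o:=\sum_{Q\subseteq Y}Q^*\otimes o_Q$ is a cycle of $\mathcal C_a$. Hence $o=\partial\beta$, where $\beta=\beta_0+\dots+\beta_d\in\mathcal C_a$ and $\beta_i$ has bidegree $(i,d-i)$. Comparing bidegrees gives

$$
\partial'\beta_{i+1}+(-1)^i\partial''\beta_i=0\qquad(1\le i\le d-1).\tag{EC.6}
$$

*Step 3. Remove $\beta_d,\dots,\beta_2$.* Augment the second factor in Eq. (EC.6) with $i=d-1$. The augmentation of $\beta_d$ is then a finite $d$-cycle in $\mathbb R^d$, so it is zero. Thus the coefficient of each cell in $\beta_d$ is a reduced $0$-cycle near that cell.

By $(*)$, these coefficients bound nearby. So $\beta_d=\partial''\zeta$ with $\zeta\in\mathcal C_{O(1)}$. Replacing $\beta$ by $\beta-(-1)^d\partial\zeta$ removes $\beta_d$ and preserves $\partial\beta=o$.

Now suppose that $\beta_{i+1},\dots,\beta_d$ vanish, where $2\le i\le d-1$. By Eq. (EC.6), the coefficients of $\beta_i$ are cycles of degree $d-i\le d-2$. They bound nearby by $(*)$ and F4, so $\beta_i$ can be removed in the same way. We end with

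$$
\partial''\beta_1=0,\qquad o=\partial'\beta_1+\partial''\beta_0 .
$$

The edges of $\Gamma$ correspond to the facets $\tau$ of the original grid. The coefficients of $\beta_1$ are therefore $(d-1)$-cycles $\alpha_\tau$ near the facets. Each edge enters its two endpoints with opposite signs, just as adjacent cubes induce opposite orientations on their common facet. We can thus orient the facets so that, for every cube $Q\subseteq Y$,

$$
o_Q-\sum_{\tau\subset\partial Q}[Q:\tau]\,\alpha_\tau\quad\text{bounds a chain near }Q,\tag{EC.7}
$$

where $[Q:\tau]=\pm1$ is the incidence number.

*Step 4. Correct and extend $S$.* For each facet $\tau$ of $Y$, use $(*)$ to choose a $(d-2)$-connected set near $\tau$ containing $S(\tau)$ and $\alpha_\tau$. Since $d-1\ge2$, F4 represents the class of $-\alpha_\tau$ by a sphere in this set. Add that sphere to $S|_\tau$, keeping $S|_{\partial\tau}$ fixed.

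By Eq. (EC.7) and $(*)$, the modified $S|_{\partial Q}$ is null-homologous in a $(d-2)$-connected set near $Q$. By F4, it is null-homotopic there, so $S$ extends over $Q$. The resulting map on $Y\supseteq W$ satisfies $\|\pi(S(z))-z\|=O(h)$. ∎

## EC.9. Proof of Theorem 5

Put $j:=K-r+1$, so that $1\le j\le m$.

*Part (i).* Take $g$ and $\delta$ from Lemma 1. Divide $[0,1]^m$ into equal cubes on which $g(x,\cdot)$ varies by less than $\delta/3$. The $(j-1)$-skeleton $Y$ of this grid has dimension $K-r$. By Theorem 2, extension, and uniform approximation, there is a Lipschitz generator $e$ with $\|\bar g(x,e(x))\|<2\delta/3$ on $Y$.

We push most contexts onto $Y$, in the manner of Federer and Fleming (1960). Rescale the grid to have unit side. Write $x_i=c_i\pm a_i$, where $c_i$ is a nearest half-integer and $a_i\in[0,1/2]$. Let $a_{(j)}$ be the $j$th smallest $a_i$. For $0<\rho\le1/2$, define

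$$
\psi_i(x):=c_i\pm\frac12\min\Big\{1,\frac{a_i}{\max\{a_{(j)},\rho\}}\Big\},
$$

with the same sign as in $x_i$. This map fixes integer coordinates, preserves each cube, and is $O(1/\rho)$-Lipschitz.

If $a_{(j)}\ge\rho$, at most $j-1$ coordinates of $\psi(x)$ are nonintegers, so $\psi(x)\in Y$. At such contexts, $\|\bar g(x,e(\psi(x)))\|<\delta$. The remaining contexts occupy a fraction at most $\binom mj(2\rho)^j$ of the volume. Taking $\rho$ to be a sufficiently large multiple of $1/L$ proves (i).

*Part (ii).* Use the instance of Section EC.7 with $m$ replaced by $j$. Let it depend on the first $j$ coordinates of $x$ through a bi-Lipschitz homeomorphism $[0,1]^j\to\Delta_{j+1}$.

Fix the other coordinates. Since $K<r+j$, Lemma EC.2 gives a point of this slice at which some $\hat c_i$ vanishes. The function $\hat c_i$ is $O(L)$-Lipschitz. By Eq. (EC.4), regret is at least $\gamma/4$ within distance $c'/L$ of that point, for a constant $c'>0$. Each slice thus has a failure set of $j$-dimensional volume at least $cL^{-j}$. Regret is upper semicontinuous, hence measurable, and Fubini's theorem completes the proof. ∎

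## EC.10. Proof of Theorem 6

*Sufficiency.* Given a generator $e^0$, put $P_{x,t}:=(1-t)P_{e^0(x)}+tP_x$. Let $z_{x,t}$ minimize $R(\cdot;P_{x,t},x)$. For $t<t'$, let $a$ and $b$ be the changes in $R(\cdot;P_{e^0(x)},x)$ and $R(\cdot;P_x,x)$ from $z_{x,t}$ to $z_{x,t'}$. Optimality gives

$$
(1-t)a+tb\ge0,\qquad(1-t')a+t'b\le0 .
$$

Eliminating $a$ yields $b\le0$. Thus the true regret of $z_{x,t}$ is nonincreasing in $t$, and it vanishes at $t=1$.

Apply Lemma 1 to the family $P_{x,t}$ on $\mathcal X\times[0,1]$, a space of dimension at most $m+1$. At $t=0$, the generator $e^0$ has $\bar g=0$ because $P_{x,0}=P_{e^0(x)}$. Since $K\ge d+m+1$, Theorem 2(ii) gives a continuous $e(x,t)$ whose decisions are uniformly as close to $z_{x,t}$ as desired, with $e(\cdot,0)$ arbitrarily close to $e^0$.

Prepend the line segment from $e^0$ to $e(\cdot,0)$. Along this segment $\bar g$ stays small, so the decisions remain close to $z_{x,0}$. Uniform continuity of $\ell$ shows that the result is an $\varepsilon$-descent path.

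*Necessity.* Take $\mathcal X=\Delta_{m+1}$, $N=d+m+1$, and $\mathcal Z=[0,1]^d$. Let $\ell=\|z-G(x,\xi)\|^2$, where

$$
G_i=\chi_i\quad(i<d),\qquad G_d=\chi_N+\frac1{2d}\sum_{j=0}^mx_j\chi_{d+j}.
$$

Let $P_x$ be uniform on $\xi^1,\dots,\xi^{d-1},\xi^N$. A model induces the decision $\bar G(x,e)$, and its regret is the squared distance from this decision to $(1/d,\dots,1/d)$.

Let $e^0$ put mass $1/d$ on each of $\xi^1,\dots,\xi^{d-1}$ and split the remaining mass equally among $\xi^d,\dots,\xi^{d+m}$. It uses $d+m$ scenarios, and its regret is a constant smaller than $1/d^2$.

For small $\varepsilon$, an $\varepsilon$-descent path from $e^0$ keeps regret below $1/d^2$. All coordinates of its decision therefore remain positive. At $t=1$, the last coordinate exceeds $1/(2d)$, which forces $q_N>0$. Hence the open sets

$$
V_j:=\{(1-t)x_jq_{d+j}>0\}\quad(0\le j\le m),\qquad V_{m+1}:=\{q_N>0\}
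$$

cover $\mathcal X\times[0,1]$. The last set contains the face $t=1$ and misses the face $t=0$.

Under the quotient map $(x,t)\mapsto((1-t)x,t)\in\Delta_{m+2}$, these sets become an open cover satisfying F6. At a common point, all $d+m+1$ numbers $q_i$ are positive. This is impossible with $d+m$ scenarios. ∎
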